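\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\setlist[enumerate]{label=(\textit{\roman*})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\SO}{\mathrm{SO}(p)}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inlaw}{\rightsquigarrow}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\par\smallskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
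\DeclareMathOperator{\tl}{tl}
\DeclareMathOperator{\Lip}{Lip}

\title{A four-moment theorem for testing uniformity\\ on high-dimensional hyperspheres under a Hessian bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of uniformity on the unit sphere of $\R^p$ against alternatives of unknown orientation, when both $p$ and the sample size $n$ are large and no relation links them. The alternative is nonparametric: the Hessian of its log-density is assumed to have operator norm at most $c_0\,p\min\{1,\sqrt{p/n}\}$, for a small absolute constant $c_0$. Under this bound, (\textit{i}) the asymptotic power envelope of all tests is an explicit function of the first four moments of the alternative; (\textit{ii}) the first four Sobolev statistics attain the detection boundary; and (\textit{iii}) on that boundary, a linear combination of them attains the envelope if and only if the second moment matrix has no spike. The bound is sharp up to the constant for all growth rates of $n$ and $p$. With a large constant, some alternatives can be detected consistently and are missed by every Sobolev test whose kernel has bounded kurtosis. We apply the results to sign tests of rotational and spherical symmetry.
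\end{abstract}

\section{Introduction}

Deciding whether independent observations $X_1,\ldots,X_n$ are uniform on the sphere $\Sp\subset\R^p$ is a basic problem of directional statistics, and it underlies the sign tests of rotational and spherical symmetry. When $p$ grows with $n$, the best achievable power has been found one model at a time. \citet{CPV17} proved that the Rayleigh test is optimal against von Mises--Fisher alternatives, and \citet{CPV22} studied the Bingham test against axial ones. For Gaussian data, \citet{OMH13,OMH14} computed the power envelope against spiked covariance matrices, while \citet{CM13} and \citet{HPT26} treated dense ones. \citet{JP25} showed that the law of $X_1^\top X_2$ gives the minimax rate in three parametric models, and suggested that this happens more widely. In these works the lower bounds rest on the explicit form of the alternative.

The Rayleigh and Bingham tests are the first two members of the class of Sobolev tests \citep{Beran68,Gine75}, which reject for large values of
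\begin{align}\label{eq:sob}
T_n:=\sum_{k\ge1}w_{k}T_{n,k},\qquad T_{n,k}:=\frac{\sqrt2}{n\sqrt{d_k}}\sum_{1\le i<j\le n}h_k(X_i^\top X_j).
\end{align}
Here $h_k(x^\top y)$ is the reproducing kernel of the space $\mathcal H_k$ of spherical harmonics of degree $k$, $d_k:=\dim\mathcal H_k$, and the weights $w_k=w_{k,n}\ge0$ satisfy $\sum_kw_k^2=1$. \citet{EGV25} obtained the high-dimensional null law of $T_n$, sufficient conditions for its consistency, and its power against integrated von Mises--Fisher alternatives. They proposed the study of detection thresholds under more general alternatives. Behind this lies a broader question: which departures from uniformity can be detected in high dimensions by any test, and when do Sobolev tests find them?

This paper answers that question for all densities $f$ such that
\begin{align}\label{eq:H}
\|\nabla^2\log f\|_\infty\le c_0\,p\,\min\big\{1,\sqrt{p/n}\big\},\tag{H}
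\end{align}
where $c_0$ is a small absolute constant. No symmetry, independence, or parametric form is assumed, and $f$ may be asymptotically singular with respect to the uniform law. We show that the invariant testing problem then depends on $f$, asymptotically, only through its moments of order at most four. We compute its power envelope and its detection boundary, and we determine when a Sobolev test attains the envelope. We also show that these conclusions fail when $c_0$ is replaced by a large constant, whatever the growth of $p$ with $n$.

The proof uses the second moment method \citep{IS03}, which calls for the $n$th moment of the overlap between $f$ and a random rotation of $f$. There is no formula for this overlap, and it can be exponentially large in $p$. The main step is a quadratic majorant for its logarithm (Lemma \ref{lem:major}). Together with concentration on the rotation group, it reduces the problem for $n$ observations to quantities that involve only two. Several known ideas enter the remaining steps. Cycle expansions of likelihood ratios appear in \citet{Janson95} and \citet{BM22}, and graph expansions of invariant polynomials in \citet{KMW24}. We use the contraction argument of \citet{NP05}, iterated Poincar\'e inequalities in the spirit of \citet{AW15}, and the quasirandomness bound of \citet{Gowers08}. Our results also give a setting where low-degree moments control all tests, a question raised by the low-degree method \citep{KWB19,HKK26}. For independent log-concave coordinates and $p\gg n^3\log^2p$, total variation universality of the inner products follows from \citet{BG18}.

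Section \ref{sec:main} states the main results. Section \ref{sec:appl} applies them to rotational and spherical symmetry, and Section \ref{sec:disc} discusses their limits. Appendix \ref{app:proofs} contains the main proofs, and Appendix \ref{app:req} the results that they require.

\section{Main results}\label{sec:main}

\subsection{General setup}

Let $p=p_n\to\infty$ as $n\to\infty$, and let $\nu$ be the uniform probability on $\Sp$. The alternative is a sequence of densities $f=f_n=e^{V}$ with respect to $\nu$, with $V$ twice continuously differentiable. We write $\nabla$ for the spherical gradient, and $\|\nabla^2V\|_\infty$ for the largest absolute second derivative of $V$ along unit-speed great circles. Expectations under uniformity and under $f$ are $\E_0$ and $\E_f$. The norm $\|\cdot\|$ of a matrix or tensor is the Hilbert--Schmidt norm, and $\rd O$ is the Haar probability on $\SO$.

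The orientation of the alternative is unknown. For a fixed $\alpha\in(0,1)$, the \emph{power envelope} is therefore
\[
\Pi_n:=\sup_{\phi:\,\E_0\phi\le\alpha}\ \inf_{O\in\SO}\E_f\,\phi(OX_1,\ldots,OX_n),
\]
where the supremum runs over all tests. Averaging over $O$ shows that $\Pi_n$ is at most the power of the Neyman--Pearson test based on
\[
L_n:=\int\prod_{i=1}^nf(O^\top X_i)\,\rd O.
\]
That test is rotation-invariant, so equality holds, and $\Pi_n$ is also the largest power of an invariant level-$\alpha$ test against $f$.

Let $f_k$ be the projection of $f$ on $\mathcal H_k$, and set
\[
a_k^2:=\|f_k\|_{L^2(\nu)}^2=\E_fh_k(X_1^\top X_2),\qquad \lambda_k:=\frac{n\,a_k^2}{\sqrt{2d_k}},\qquad \tau_n^2:=\lambda_1^2+\lambda_2^2+\lambda_3^2+\lambda_4^2 .
\]
Then $\E_fT_{n,k}=(1-1/n)\lambda_k$. We also need the rescaled first two moments
\[
v:=\sqrt n\,p^{1/4}\,\E_fX_1,\qquad B:=\sqrt{np}\,\big(\E_fX_1X_1^\top-I_p/p\big).
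\]
The quantities $\tau_n$, $v$, and $B$ depend only on the moments of $f$ of order at most four. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$.

\subsection{Power envelope}

\begin{theorem}\label{thm:env}
There is an absolute constant $c_0>0$ for which the following holds. Assume \eqref{eq:H} and that $\tau_n$ is bounded.
\begin{enumerate}
\item For large $n$ we have $\|B\|_\op\le1/2$, and the sequence
\begin{align}\label{eq:omega}
\omega_n^2:=\tau_n^2+\sum_{l=3}^\infty\left\{\frac{(\tr B^l)^2}{2l}+\frac{(v^\top B^{l-2}v)^2}{2}\right\}
\end{align}
is bounded. Along any subsequence on which $\omega_n\to\omega$, $\log L_n\inlaw\mathcal N(-\omega^2/2,\omega^2)$ under uniformity. Consequently,
\[
\Pi_n=\Phi(\omega_n-z_\alpha)+o(1).
\]
\item Let $f'$ also satisfy \eqref{eq:H} and have the same moments as $f$ up to order four. Then $\E_0(L_n-L_n')^2\to0$. In particular, the total variation distance between the laws of $(X_i^\top X_j)_{i,j\le n}$ under $f$ and under $f'$ tends to zero.
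\end{enumerate}
\end{theorem}

The same constant $c_0$ is used in all the results below.

\begin{remark}
The von Mises--Fisher density with concentration $tp^{3/4}/\sqrt n$ satisfies \eqref{eq:H} eventually, for every fixed $t$. It has $\omega_n\to t^2/\sqrt2$, as in \citet{CPV17}. If only one eigenvalue $b$ of $B$ contributes to \eqref{eq:omega}, then $\omega^2=-\{\log(1-b^2)+b^2\}/2$, the variance found by \citet{OMH13} for Gaussian data of unknown scale. Their result covers all subcritical spikes, whereas \eqref{eq:H} allows only small $b$.
\end{remark}

\subsection{Detection boundary}

\begin{theorem}\label{thm:bound}
Assume \eqref{eq:H}. Then:
\begin{enumerate}
\item $\Pi_n\to\alpha$ if and only if $\tau_n\to0$.
\item $\Pi_n\to1$ if and only if $\tau_n\to\infty$. In that case $\max_{k\le3}T_{n,k}\to\infty$ in probability under $f$.
\end{enumerate}
\end{theorem}

Under \eqref{eq:H}, therefore, a consistent test exists only if one can be built from the Rayleigh, Bingham, and third-order statistics. Scans over directions, spectral statistics, and statistics of triples or larger tuples cannot improve on this.

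\subsection{Optimality of Sobolev tests}

Write $\psi_n:=\sum_kw_kh_k/\sqrt{d_k}$ for the kernel of \eqref{eq:sob}, so that $\E_0\psi_n^2(X_1^\top X_2)=1$. We call a sequence of Sobolev statistics \emph{regular} if $\E_0\psi_n^4(X_1^\top X_2)$ is bounded. This covers all the statistics in the null limit theorem of \citet{EGV25}, and all those that involve a fixed finite set of orders. The associated test rejects when $T_n>z_\alpha$.

\begin{theorem}\label{thm:sob}
Assume \eqref{eq:H} and that $\tau_n$ is bounded.
\begin{enumerate}
\item Every regular Sobolev statistic satisfies $T_n-\sum_{k\le4}w_k\lambda_k\inlaw\mathcal N(0,1)$ under $f$. The best asymptotic power of a regular Sobolev test is thus $\Phi(\tau_n-z_\alpha)+o(1)$, and it is attained with $w_k\propto\lambda_k1_{\{k\le4\}}$.
\item This power equals $\Pi_n+o(1)$ if and only if $\|B\|_\op\to0$. The latter holds whenever $n\|\nabla^2V\|_\infty^2=o(p^3)$, and in particular whenever $n=o(p)$.
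\end{enumerate}
\end{theorem}

\begin{remark}
The optimal weights depend on $f$. The proof also gives $(T_{n,k}-\lambda_k)_{k\le4}\inlaw\mathcal N_4(0,I_4)$. Hence the single test that rejects when $\max_{k\le4}T_{n,k}>\Phi^{-1}((1-\alpha)^{1/4})$ attains the boundary of Theorem \ref{thm:bound} for all alternatives satisfying \eqref{eq:H}. It has non-trivial power whenever the envelope is non-trivial, and it is consistent whenever $\Pi_n\to1$.
\end{remark}

\subsection{Sharpness of the Hessian bound}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C_0$ with the following property. For every sequence $p_n\to\infty$, there are rotationally symmetric densities $f=e^V$ with
\[
\|\nabla^2V\|_\infty\le C_0\,p\min\big\{1,\sqrt{p/n}\big\}
\]
such that $\sum_{k\ge1}\lambda_k^2\to0$, every regular Sobolev statistic converges to $\mathcal N(0,1)$ under $f$, and yet $\Pi_n\to1$.
\end{theorem}

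The two terms of the minimum correspond to two obstructions. When $n\lesssim p$, the sample can hide a small cluster, as in submatrix detection \citep{BI13}. When $n\gtrsim p$, the density can hide a moment-matching direction, as in \citet{DKS17}.

\section{Applications to testing problems}\label{sec:appl}

\subsection{Rotational symmetry}

Consider the null hypothesis of rotational symmetry of $Y\in\mathbb S^{p}$ about a given axis $\theta$. Decompose $Y$ into the cosine $\theta^\top Y$ and the multivariate sign $X$, which is the normalized projection of $Y$ on $\theta^\perp\simeq\R^p$. Take an alternative under which these two are independent and $X$ has density $f$, up to an unknown rotation about $\theta$. Its integrated likelihood ratio, with respect to the null law that has the same cosine distribution, is $L_n$ evaluated at the signs. Moreover, the signs are uniform under every null law without mass at $\pm\theta$. This gives the following result.

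\begin{corollary}
If $f$ satisfies \eqref{eq:H}, then Theorems \ref{thm:env}(i), \ref{thm:bound}, and \ref{thm:sob} hold for this problem, with the envelope taken over all tests based on $Y_1,\ldots,Y_n$ and the Sobolev statistics computed from the signs.
\end{corollary}

\subsection{Spherical symmetry}

Sign tests of spherical symmetry of $Y\in\R^p$ are tests of uniformity applied to $X:=Y/|Y|$. The next result shows that \eqref{eq:H} covers all small smooth perturbations of the Gaussian potential. It also shows that the Sobolev tests of orders three and four are each optimal against a natural alternative.

\begin{corollary}\label{cor:euclid}
There is an absolute constant $c_1>0$ for which the following holds. Let $Y$ have mean zero and density proportional to $\exp\{-|y|^2/2+U(y)\}$, where $U$ is twice continuously differentiable with Euclidean Hessian of operator norm at most $c_1\min\{1,\sqrt{p/n}\}$. Then the density of $X$ satisfies \eqref{eq:H}.

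Suppose in addition that the coordinates of $Y$ are independent, with a fixed common law of unit variance, skewness $\kappa_3$, and excess kurtosis $\kappa_4$. Let $\Pi_n$ be the envelope of sign tests.
\begin{enumerate}
\item If $n=O(\sqrt p)$, then $\Pi_n=\Phi\big(n\kappa_3^2/\sqrt{12p}-z_\alpha\big)+o(1)$, and the test based on $T_{n,3}$ attains it.
\item If the common law is symmetric and $n=O(p)$, then $\Pi_n=\Phi\big(n\kappa_4^2/(\sqrt{48}\,p)-z_\alpha\big)+o(1)$, and the test based on $T_{n,4}$ attains it.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

Under \eqref{eq:H}, four moments determine the invariant testing problem, and Sobolev tests lose power only through spikes of the second moment matrix. Theorem \ref{thm:sharp} shows that the order of \eqref{eq:H} cannot be improved.

The constant $c_0$ given by the proof is small. Since $\lambda_4=O(c_0^2)$ and $\|B\|_\op=O(c_0)$ on the detection boundary, the contributions of the fourth order and of the spikes to \eqref{eq:omega} are bounded accordingly, although they need not vanish. Finding the best constant is open. We have not determined the power of an individual Sobolev test when $\tau_n\to\infty$, nor what can be gained in Corollary \ref{cor:euclid} by also using the radii.

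\appendix

\section{Main proofs}\label{app:proofs}

Throughout, $n$ and $p$ are large, $C$ denotes absolute constants, and $M$ denotes constants that may depend on the sequence of alternatives but not on $n$. The constant $c_0$ is decreased finitely many times, each time in terms of absolute constants only. Put $\eps:=\|\nabla^2V\|_\infty/p$, so that \eqref{eq:H} reads
\[
\eps\le c_0,\qquad n\eps^2\le c_0^2\,p .
\]
The restriction of $V$ to a great circle has a critical point. The derivative of $\nabla V:\Sp\to\R^p$ along a tangent vector $e$ at $x$ is $\nabla^2V\,e-(e^\top\nabla V)x$. Hence, for the geodesic distance,
\begin{align}\label{eq:lip}
|\nabla V|\le\pi\eps p,\qquad \Lip(\nabla V)\le5\eps p .
\end{align}
The \emph{overlap} is
\[
K(O):=\int f(x)f(O^\top x)\,\rd\nu(x)=1+\sum_{k\ge1}K_k(O),\qquad K_k(O):=\int f_k(x)f_k(O^\top x)\,\rd\nu(x).
\]
We give $\SO$ the Riemannian metric induced by $\|\cdot\|$. Let $\beta_k:=a_k^2/\sqrt{d_k}=\sqrt2\lambda_k/n$ for $k\ge1$, and $\beta_0:=1$. By Lemma \ref{lem:group}(\textit{i}),
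\begin{align}\label{eq:K2}
\int(K-1)^2\,\rd O=\sum_{k\ge1}\beta_k^2,\qquad \int|\nabla K|^2\,\rd O\le p\sum_{k\ge1}k^2\beta_k^2 .
\end{align}

The first lemma bounds the overlap everywhere in terms of its behavior at a single rotation.

\begin{lemma}\label{lem:major}
Let $\eps\le c_0$ and $O\in\SO$. Put $\tilde V:=V(O^\top\cdot)$, let $\E$ denote expectation for the probability $e^{V+\tilde V}\nu/K(O)$, and define
\[
s(O):=\E\nabla V,\qquad \tilde s(O):=\E\nabla\tilde V,\qquad b(O):=\eps^2+\frac{|s(O)|^2+|\tilde s(O)|^2}{p}.
\]
Then every $O'\in\SO$ at distance $r$ from $O$ satisfies
\[
\log K(O')\le\log K(O)+\frac{|\nabla K(O)|}{K(O)}\,r+C\,b(O)\,r^2 .
\]
\end{lemma}

\begin{proof}
Write $O'=e^AO$, with $A$ skew-symmetric, $\|A\|=r$, and $\|A\|_\op\le\pi$. A change of variables gives
\[
K(O')=K(O)\,\E e^{g},\qquad g(x):=V(e^Ax)-V(x).
\]
Let $Du(x):=\nabla u(x)^\top Ax$ and $u_t(x):=(DV)(e^{tA}x)$, so that $g=\int_0^1u_t\,\rd t$. Define
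\[
w(x):=\eps p|Ax|+|A\nabla V(x)|+|A\nabla\tilde V(x)| .
\]
By \eqref{eq:lip}, $\Lip(w)\le C\eps p\|A\|_\op$ and $|\nabla DV|+|\nabla D\tilde V|\le Cw$. For $t\in[0,1]$, the points $x$ and $e^{tA}x$ are at distance at most $|Ax|$, so $w(e^{tA}x)\le Cw(x)$. Therefore
\begin{align}\label{eq:gradw}
|\nabla u_t|+|\nabla g|+|\nabla D(V+\tilde V)|\le Cw .
\end{align}

Lemma \ref{lem:curv} applies to $\E$. It gives $(p-1)\E x=s+\tilde s$ and $\|\Cov(x)\|_\op\le2/p$, and it bounds the operator norms of $\Cov(\nabla V)$ and $\Cov(\nabla\tilde V)$ by $C\eps^2p$. It follows that
\begin{align}\label{eq:Ew}
\E w^2\le C\,p\,b(O)\,r^2 .
\end{align}
For small $c_0$, the majorant $Cw$ in \eqref{eq:gradw} has Lipschitz constant at most $p/6$. Then \eqref{eq:expw} and \eqref{eq:Ew} yield
\[
\log\E e^{g-\E g}\le C\,b(O)\,r^2 .
\]

It remains to bound $\E g$. Rotations preserve $\nu$, so $\E Du=-\E[u\,D(V+\tilde V)]$ for every $C^1$ function $u$, and in particular $\E D(V+\tilde V)=0$. By the Poincar\'e inequality, \eqref{eq:gradw}, and \eqref{eq:Ew},
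\[
\Big|\frac{\rd}{\rd t}\E u_t\Big|=|\E Du_t|=\big|\Cov\big(u_t,D(V+\tilde V)\big)\big|\le C\,b(O)\,r^2 .
\]
Finally, $\E u_0$ is the derivative of $t\mapsto\log K(e^{tA}O)$ at zero, which is at most $r|\nabla K(O)|/K(O)$.
\end{proof}

\begin{proposition}\label{prop:second}
If \eqref{eq:H} holds and $\tau_n$ is bounded, then $\int K^{2n}\,\rd O\le M$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:decay} gives $\sum_{k\ge1}k^2\beta_k^2\le M/n^2$. We have $K(O)s(O)=\int\nabla f(x)f(O^\top x)\,\rd\nu(x)$. The coordinates of $\nabla f_j$ belong to $\mathcal H_{j-1}\oplus\mathcal H_{j+1}$, and $\int|\nabla f_j|^2\,\rd\nu=j(j+p-2)a_j^2\le pj^2a_j^2$. By Lemma \ref{lem:group}(\textit{i}) and \eqref{eq:dk}, with $a_{-1}:=0$,
\begin{align*}
\int|Ks|^2\,\rd O&\le2p\sum_{k\ge0}\frac{a_k^2}{d_k}\big\{(k-1)^2a_{k-1}^2+(k+1)^2a_{k+1}^2\big\}\\
&\le4p^{3/2}\sum_{k\ge0}(k+1)^2\beta_k\beta_{k+1}\le\frac{Mp^{3/2}}{n}.
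\end{align*}
The same bound holds for $\tilde s$, because $|K\tilde s|(O)=|Ks|(O^\top)$. By \eqref{eq:K2} and Markov's inequality, for a large enough $M$ the closed set
\[
\mathcal G:=\Big\{|K-1|\le\frac Mn,\quad |\nabla K|\le\frac{M\sqrt p}{n},\quad K^2(|s|^2+|\tilde s|^2)\le\frac{Mp^{3/2}}{n}\Big\}
\]
has Haar measure at least $1/2$. Let $r=r(O')$ be the distance from $O'$ to $\mathcal G$. Since $K\ge1/2$ on $\mathcal G$, Lemma \ref{lem:major} applied at a nearest point of $\mathcal G$ gives
\[
2n\log K(O')\le2M+4M\sqrt p\,r+2C\big(c_0^2p+4M\sqrt p\big)r^2 .
\]
By Lemma \ref{lem:group}(\textit{ii}), the set $\{r>t\}$ has measure at most $2e^{-c_2pt^2}$. If $c_0$ is small and $p$ is large, the coefficient of $r^2$ above is at most $c_2p/2$, and the claim follows by integration.
\end{proof}

For a finite index set $J$, let $\ell_J:=\int\prod_{i\in J}\{f(O^\top X_i)-1\}\,\rd O$. These variables are orthogonal under uniformity, and
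\begin{align}\label{eq:ell}
\E_0\ell_J^2=\int(K-1)^{|J|}\,\rd O .
\end{align}
All terms in the binomial expansion of $\int K^{2n}\,\rd O$ are therefore nonnegative. In the setting of Proposition \ref{prop:second}, and since $2^m\binom nm\le\binom{2n}m$, we obtain
\begin{align}\label{eq:tails}
\sum_{m=0}^n2^m\binom nm\int(K-1)^m\,\rd O\le M,\qquad \int\{n(K-1)\}^m\,\rd O=O(1)\ \text{ for each fixed }m .
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:env}]
Lemma \ref{lem:flat} gives $\|B\|_\op\le1/2$ eventually. Let $\gamma_{2,n}:=\tau_n^2$ and, for $l\ge3$, let $\gamma_{l,n}$ be the $l$th summand in \eqref{eq:omega}. Since $|v|^4/2=\lambda_1^2$ and $(\tr B^2)^2/4=(1+o(1))\lambda_2^2$, we have $0\le\gamma_{l,n}\le M4^{-l}$. Passing to subsequences, we may assume that $\gamma_{l,n}\to\gamma_l$ for every $l$, so that $\omega_n^2\to\omega^2:=\sum_{l\ge2}\gamma_l$.

\step{Reduction to four orders.}
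We have $L_n=\sum_mL_{n,m}$, with $L_{n,m}:=\sum_{|J|=m}\ell_J$ and $J\subset\{1,\ldots,n\}$. By \eqref{eq:ell} and \eqref{eq:tails},
\begin{align}\label{eq:trunc}
\E_0\Big(\sum_{m>m_0}L_{n,m}\Big)^2\le M2^{-m_0}.
\end{align}
Let $\bar f:=f_1+\cdots+f_4$ and $\bar K:=K_1+\cdots+K_4$. Define $\bar L_{n,m}$ as $L_{n,m}$, with $\bar f$ in place of $f-1$. It is an orthogonal projection of $L_{n,m}$. Hence, for fixed $m$,
\begin{align}\label{eq:four}
\E_0(L_{n,m}-\bar L_{n,m})^2=\binom nm\int\big\{(K-1)^m-\bar K^m\big\}\,\rd O\to0 .
\end{align}
Indeed, $n(K-1-\bar K)\to0$ in mean square by Lemma \ref{lem:decay}, while $n(K-1)$ and $n\bar K$ have bounded moments of every order by \eqref{eq:tails} and Lemma \ref{lem:group}(\textit{iii}). The function $\bar f$ is determined by the first four moments of $f$, so \eqref{eq:trunc} and \eqref{eq:four} prove part (\textit{ii}).

\step{Mixed moments.}
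Put $\bar L_n(x):=\sum_mx^m\bar L_{n,m}$, and let $O_1,\ldots,O_r$ be independent Haar rotations. Then
\begin{align}\label{eq:replica}
\E_0\prod_{a=1}^r\bar L_n(x_a)=\E\Big(1+\frac1n\sum_{|I|\ge2}Z_I\prod_{a\in I}x_a\Big)^n,\qquad Z_I:=n\int\prod_{a\in I}\bar f(O_a^\top y)\,\rd\nu(y),
\end{align}
where $I\subset\{1,\ldots,r\}$. By Lemma \ref{lem:group}(\textit{i}) and (\textit{iii}),
\[
\E Z_I^2=n^2\,\E_0\Big(\sum_{k=1}^4\beta_k\frac{h_k(X_1^\top X_2)}{\sqrt{d_k}}\Big)^{|I|}=O\big(n^{2-|I|}\big).
\]
By Lemma \ref{lem:group}(\textit{iii}) again, all moments of $Z_I$ tend to zero if $|I|\ge3$.

The variables $Z_{\{a,b\}}=n\bar K(O_a^\top O_b)$ have bounded moments, and their mixed moments factorize asymptotically. To see this, center the power of $Z_{\{a,b\}}$ in a monomial. Given the other rotations, the remaining factors are a function of $O_a$ times a function of $O_b$. Lemma \ref{lem:group}(\textit{iv}) then shows that the expectation is $O(p^{-1/2})$, and we repeat this for each pair. The cumulants of $n\bar K$ are given by Lemma \ref{lem:cum}. Therefore \eqref{eq:replica} converges, coefficient by coefficient, to
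\[
\prod_{a<b}\exp\Big\{\sum_{l\ge2}\gamma_l(x_ax_b)^l\Big\}=\E\prod_{a=1}^r\Lambda(x_a),\qquad \Lambda(x):=\exp\Big\{\sum_{l\ge2}\Big(\sqrt{\gamma_l}\,G_lx^l-\frac{\gamma_l}2x^{2l}\Big)\Big\},
\]
where the $G_l$ are independent standard normal variables.

\step{Limit law.}
The coefficients of the formal series $\log\bar L_n(x)$ are fixed polynomials in the $\bar L_{n,m}$. Their joint moments thus converge to those of the coefficients of $\log\Lambda(x)$. The latter are jointly Gaussian, so the convergence also holds in law. Exponentiating, any finite set of coefficients of $\bar L_n$ converges in law to the corresponding coefficients of $\Lambda$. The function $\Lambda$ is almost surely analytic on $|x|<2$. With \eqref{eq:trunc} and \eqref{eq:four}, this gives $L_n\inlaw\Lambda(1)$, and $\log\Lambda(1)$ is $\mathcal N(-\omega^2/2,\omega^2)$. The Neyman--Pearson lemma and Le Cam's third lemma give $\Pi_n\to\Phi(\omega-z_\alpha)$.
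\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Suppose that $\tau_n\to\infty$. By Lemma \ref{lem:decay}, $\lambda_1+\lambda_2+\lambda_3\to\infty$. Passing to subsequences, either $\lambda_1\to\infty$, and we put $k:=1$, or $\lambda_1$ is bounded and $\lambda_k\to\infty$ for some $k\in\{2,3\}$.

Let $e$ and $\Sigma$ be the mean and covariance under $f$ of an orthonormal basis of $\mathcal H_k$ evaluated at $X_1$. Put $\varsigma:=\|\Sigma\|/\sqrt{d_k}$. Since $|e|=a_k$, the Hoeffding decomposition gives, as in \citet{EGV25},
\[
\Var_fT_{n,k}\le\frac{2n\,e^\top\Sigma e+\|\Sigma\|^2}{d_k}\le3\lambda_k\varsigma+\varsigma^2 .
\]
If $k=1$, then $\varsigma\le2$ by the Poincar\'e inequality. Otherwise, let $\mu:=\E_fX_1$ and write
\begin{align}\label{eq:inner}
\sqrt p\,X_1^\top X_2=\sqrt p\,(X_1-\mu)^\top X_2+\sqrt p\,\mu^\top(X_2-\mu)+\sqrt p\,|\mu|^2 .
\end{align}
This variable has bounded moments, by \eqref{eq:poinc} and because $\sqrt p\,|\mu|^2=\beta_1\to0$. The function $h_k(t)/\sqrt{d_k}$ is a polynomial in $\sqrt p\,t$ whose coefficients converge to those of a normalized Hermite polynomial. Hence $\varsigma^2\le\E_fh_k^2(X_1^\top X_2)/d_k\le M$. In both cases, Chebyshev's inequality gives $T_{n,k}\to\infty$ in probability. Since $\E_0T_{n,k}^2\le1$ for all $k$, we conclude that $\Pi_n\to1$.

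If $\tau_n\to0$, then $\omega_n\to0$ and $\Pi_n\to\alpha$. On a subsequence where $\tau_n\to\tau\in(0,\infty)$, Theorem \ref{thm:env} keeps $\Pi_n$ away from both $\alpha$ and $1$. The two equivalences follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sob}]
By \eqref{eq:tails}, Lemma \ref{lem:clt} applies, and $\sum_{k\ge5}\lambda_k^2\to0$ by Lemma \ref{lem:decay}. This and the Cauchy--Schwarz inequality prove (\textit{i}). For (\textit{ii}), definition \eqref{eq:omega} gives
\[
\|B\|_\op^8/8\le\omega_n^2-\tau_n^2\le M\|B\|_\op^2,
\]
and Lemma \ref{lem:flat} gives $\|B\|_\op\le C\eps\sqrt{n/p}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $\theta\in\Sp$. We construct $f$ with $n\|K-1\|_{L^4(\rd O)}\to0$, together with an invariant test whose two error probabilities vanish. This suffices, by \eqref{eq:K2} and Lemma \ref{lem:clt}. The absolute constant $M_0\ge1$ is chosen in the first case.

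\step{The case $n\ge M_0p$.}
Choose $g(u)=\sum_{j=1}^6b_j\cos(ju)$, with $\sum_j|b_j|=1$, such that $g(\sqrt p\,\theta^\top x)$ is orthogonal in $L^2(\nu)$ to the polynomials of degree at most four in $\theta^\top x$. This imposes only five linear constraints. Since $\sqrt p\,\theta^\top x\inlaw\mathcal N(0,1)$ and the cosines are linearly independent, $\int g^2(\sqrt p\,\theta^\top x)\,\rd\nu\ge c_3$ for an absolute $c_3>0$. Set
\[
f(x):=1+\eta\,g(\sqrt p\,\theta^\top x),\qquad \eta:=\tfrac12\sqrt{M_0p/n}\le\tfrac12 .
\]
Then $\|\nabla^2V\|_\infty\le C\eta p$ and $K(O)-1=\sum_{k\ge5}a_k^2h_k(\theta^\top O\theta)/d_k$. The function $h_k/d_k$ is bounded by one and has mean square $1/d_k$. Thus $n\|K-1\|_{L^4}\le n\eta^2d_5^{-1/4}\to0$.

Let $S:=\sup_{|y|=1}\sum_ig(\sqrt p\,y^\top X_i)$. Under uniformity, symmetrization and the contraction principle \citep{LT91} give $\E_0S\le12\sqrt{np}$, and the Efron--Stein inequality gives $\Var_0S\le Cn$. Under $f$, taking $y=\theta$ gives $S\ge c_3\sqrt{M_0np}/2-O_{\mathrm P}(\sqrt n)$. Choose $M_0$ with $c_3\sqrt{M_0}\ge28$, and reject when $S>13\sqrt{np}$.

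\step{The case $n<M_0p$.}
Let $Z(s):=\int e^{s\theta^\top x}\,\rd\nu$. The recurrence \eqref{eq:bessel} gives $s/p-s^3/p^3\le(\log Z)'(s)\le s/p$. Put
\[
\kappa:=p^{3/4},\quad g(x):=\frac{e^{\kappa\theta^\top x}}{Z(\kappa)},\quad q:=n^{-3/4},\quad \ell:=\log(qg),\quad \delta:=\frac{\sqrt p}{100},
\]
so that $\log Z(\kappa)=\sqrt p/2+O(1)$. Fix a smooth $\chi$ with $\chi(u)=\max\{u,0\}$ for $|u|\ge1$ and $0\le\chi\le1$ on $[-1,1]$. Let $f$ be proportional to $e^{\delta\chi(\ell/\delta)}$. Then $\|\nabla^2V\|_\infty\le C(\kappa^2/\delta+\kappa)\le Cp$.

The difference $e^{\delta\chi(\ell/\delta)}-1-qg$ is bounded in absolute value by $e^{-\delta}$ on $\{\ell\le-\delta\}$, and by $3e^\delta$ elsewhere. Also, $\nu(\ell>-\delta)\le\nu(\theta^\top x>0.48\,p^{-1/4})\le e^{-0.11\sqrt p}$. Therefore
\[
f=1+q'(g-1)+R,\qquad q'\sim q,\qquad \int R\,\rd\nu=0,\qquad \|R\|_{L^4(\nu)}\le Ce^{-\delta}.
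\]
The overlap of $g$ with itself is $Z(\kappa|\theta+O\theta|)/Z(\kappa)^2\le Ce^{\sqrt p\,\theta^\top O\theta}$, which is bounded in $L^4(\rd O)$. By Minkowski's integral inequality, the terms of $K-1$ that involve $R$ have $L^4$ norm at most $Ce^{-\delta}$. Hence $n\|K-1\|_{L^4}\le Cn(q^2+e^{-\delta})\to0$.

Let $m:=\lfloor n^{1/4}/2\rfloor$. Reject if some set $J$ of $m$ indices satisfies $\sqrt p\sum_{i<j\in J}X_i^\top X_j\ge m^2/4$. Up to a vanishing total variation error, a sample from $f$ is a sample from $(1-q')\nu+q'g\nu$. With probability tending to one, it contains at least $m$ draws from $g$. For $m$ such draws, each summand has mean $1+o(1)$ and bounded variance, by \eqref{eq:inner}. Their sum is $m^2/2+o_{\mathrm P}(m^2)$, so the power tends to one.

Under uniformity, $N_j:=\sqrt p\sum_{i<i'\le j}X_i^\top X_{i'}$ is a martingale. Its increment after time $j$ is conditionally sub-Gaussian with variance factor $|X_1+\cdots+X_j|^2=j+2N_j/\sqrt p$. For $j\le m$, this factor is at most $2m$ until $N_j$ reaches $m^2/4$. The exponential bound for the stopped martingale gives $\mathrm P_0(N_m\ge m^2/4)\le e^{-m^2/64}$. The level is thus at most $n^me^{-m^2/64}\to0$.
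\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:euclid}]
Let $\delta\le1/4$ bound the Hessian of $U$. Integration by parts gives $\E\nabla U(Y)=\E Y=0$, and the Poincar\'e inequality for strongly log-concave laws gives $\E|Y|^2\le2p$. Thus $|\nabla U(y)|\le\delta(|y|+\sqrt{2p})$. Given $X=x$, the radius $R$ has density proportional to $r^{p-1}e^{-r^2/2+U(rx)}$, with Poincar\'e constant at most $2$. It satisfies $\E[R^2-R\,x^\top\nabla U(Rx)]=p$, whence $\E R^2\le Cp$. The second derivative of $V$ at $x$ along a unit tangent vector $e$ is
\[
\E\big[R^2e^\top\nabla^2U(Rx)e-R\,x^\top\nabla U(Rx)\big]+\Var\big[R\,e^\top\nabla U(Rx)\big].
\]
Its absolute value is at most $C\delta p$, which gives \eqref{eq:H} for small $c_1$.

Now let the coordinates be independent, and put $\xi:=\sqrt p\,X$ and $\zeta:=p^{-1/2}\sum_a\xi_a$. Then $\zeta\inlaw\mathcal N(0,1)$ and $\xi_1$ converges to the law of a coordinate of $Y$. By \eqref{eq:poinc}, all their moments converge too. We compute $a_k$ from \eqref{eq:tk}.

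For (\textit{i}), exchangeability gives $a_1=|\E\zeta|\to0$, $\E\xi_1^2=1$, and $(p-1)\E\xi_1\xi_2=\E\zeta^2-1\to0$, so $a_2\to0$. Let $H_{abc}:=\E[\xi_a\xi_b\xi_c-\delta_{ab}\xi_c-\delta_{ac}\xi_b-\delta_{bc}\xi_a]$, with $\delta_{ab}$ the Kronecker symbol. Then $H_{111}\to\kappa_3$. The identity $\sum_aH_{aab}=-2\E\xi_b$ shows that $H_{112}=O(1/p)$ and that $\|H-\tl H\|\to0$. The identity $p^{-3/2}\sum_{a,b,c}H_{abc}=\E[\zeta^3-3\zeta]\to0$ then gives $H_{123}=o(p^{-3/2})$. Hence $a_3^2=p(\kappa_3^2+o(1))/6$ and $\lambda_3=n\kappa_3^2/\sqrt{12p}+o(1)$. Finally, $\lambda_4\to0$ by Lemma \ref{lem:decay}.

For (\textit{ii}), $f$ is invariant under signed permutations. So $f_1=f_2=f_3=0$, and $f_4$ is a multiple of $u(x):=\sum_ax_a^4-3/(p+2)$. We have $\E_fu=(\kappa_4+o(1))/p$ and $\int u^2\,\rd\nu\sim24/p^3$. Hence $a_4^2=p(\kappa_4^2+o(1))/24$ and $\lambda_4=n\kappa_4^2/(\sqrt{48}\,p)+o(1)$. In both cases $\|B\|_\op\to0$, and Theorem \ref{thm:sob} applies.
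\end{proof}

\section{Required results}\label{app:req}

We use the following standard facts on spherical harmonics \citep{AH12}. The dimension $d_k=\binom{p+k-2}{k}+\binom{p+k-3}{k-1}$ satisfies $d_k\sim p^k/k!$ for fixed $k$. For $p\ge9$ and $k\ge1$,
\begin{align}\label{eq:dk}
1\le d_{k}/d_{k-1}\le p,\qquad d_k\ge\{p/(2k)\}^k,\qquad k^2/d_k\text{ is nonincreasing}.
\end{align}
Identify symmetric tensors with homogeneous polynomials in $z$, and let $\tl$ be the orthogonal projection on traceless symmetric tensors. Among symmetric tensors, its kernel consists of the multiples of $|z|^2$. With $e_k^2:=p(p+2)\cdots(p+2k-2)/k!\le p^k$, the map $S\mapsto e_k\langle S,x^{\otimes k}\rangle$ is an isometry from the traceless symmetric tensors of order $k$ onto $\mathcal H_k$. Under it, $f_k$ corresponds to
\begin{align}\label{eq:tk}
t_k:=e_k\tl\E_fX_1^{\otimes k},\qquad\text{so that}\qquad a_k=\|t_k\|,\quad K_k(O)=\langle t_k,O^{\otimes k}t_k\rangle .
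\end{align}
By the Funk--Hecke formula, the kernel $e^{sx^\top y}/Z(s)$, where $Z(s):=\int e^{sx^\top y}\,\rd\nu(x)$, acts on $\mathcal H_k$ as multiplication by $\prod_{i<k}\varrho_i(s)$. Here $\varrho_i:=I_{p/2+i}/I_{p/2+i-1}\in(0,1)$ is a ratio of modified Bessel functions, $\varrho_0=(\log Z)'$, and
\begin{align}\label{eq:bessel}
\varrho_i(s)=\frac{s}{p+2i+s\varrho_{i+1}(s)} .
\end{align}

\begin{lemma}\label{lem:curv}
Let $p\ge12$, and let $\E$ denote expectation for a probability proportional to $e^\Psi\nu$, with $\|\nabla^2\Psi\|_\infty\le p/3$. Then $(p-1)\E x=\E\nabla\Psi$, and every Lipschitz $g$ satisfies
\begin{align}\label{eq:poinc}
\Var g\le\frac2p\,\E|\nabla g|^2,\qquad \log\E e^{g-\E g}\le\frac{\Lip(g)^2}{p}.
\end{align}
If $|\nabla g|\le w$ and $\Lip(w)\le p/6$, then
\begin{align}\label{eq:expw}
\log\E e^{g-\E g}\le\frac{4\,\E w^2}{p}+\frac{16\Lip(w)^2}{p^2}.
\end{align}
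Moreover, every positive density $G$ with respect to $\nu$ satisfies $\int G^2\,\rd\nu\le\exp\{4\Lip(\log G)^2/p\}$.
\end{lemma}

\begin{proof}
The first identity is Green's formula for linear functions. The weighted Ricci curvature is at least $p-2-p/3\ge p/2$. The Bakry--\'Emery criterion \citep[Chapter 5]{BGL14} gives $\mathrm{Ent}(g^2)\le2c\,\E|\nabla g|^2$ with $c=2/p$, and hence \eqref{eq:poinc}. Under this logarithmic Sobolev inequality, $\E e^{g-\E g}\le\E e^{c|\nabla g|^2}$ \citep[Theorem 2.1]{BG99}. Now $w^2\le2\E w^2+2(w-\E w)^2$. Linearizing the square with a standard normal variable and using \eqref{eq:poinc} gives $\E e^{4(w-\E w)^2/p}\le(1-16\Lip(w)^2/p^2)^{-1/2}$, which proves \eqref{eq:expw}. The last claim is \eqref{eq:poinc} for $\Psi=0$ and $g=2\log G$, since $\int\log G\,\rd\nu\le0$.
\end{proof}

The next lemma collects known facts. Part (\textit{i}) is Schur orthogonality together with the value of the Casimir operator on $\mathcal H_k$. Parts (\textit{ii}) and (\textit{iii}) are the concentration and hypercontractivity implied by the Ricci curvature, which is $(p-2)/4$ on $\SO$ \citep{BGL14,Meckes19}. Part (\textit{iv}) is the argument of \citet{Gowers08}: every nonzero singular value of the kernel $u(O_1^\top O_2)$ has multiplicity at least $p$. For part (\textit{v}), see \citet{CS06}.

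\begin{lemma}\label{lem:group}
For large $p$, the following hold.
\begin{enumerate}
\item For $u\in L^2(\nu)$ with harmonic components $u_k$,
\[
\int\Big(\int u(x)f(O^\top x)\,\rd\nu\Big)^2\rd O=\sum_{k\ge0}\frac{a_k^2\|u_k\|^2_{L^2}}{d_k},\qquad \int f_j(O^\top x)f_k(O^\top y)\,\rd O=1_{\{j=k\}}\frac{a_k^2h_k(x^\top y)}{d_k}.
\]
The function $K_k$ is a Laplace eigenfunction on $\SO$ with eigenvalue $k(k+p-2)/2$.
\item If $\mathcal G\subset\SO$ has measure at least $1/2$, the points at distance more than $t$ from $\mathcal G$ have measure at most $2e^{-c_2pt^2}$, for an absolute $c_2>0$.
\item On $\Sp$ or $\SO^r$, a sum $u$ of Laplace eigenfunctions with eigenvalues at most $Dp$ satisfies $\|u\|_{L^q}\le C(D,q)\|u\|_{L^2}$ for $2\le q<\infty$.
\item If $\int u\,\rd O=0$, then $\big|\iint u(O_1^\top O_2)F(O_1)G(O_2)\,\rd O_1\rd O_2\big|\le p^{-1/2}\|u\|_{L^2}\|F\|_{L^2}\|G\|_{L^2}$.
\item For fixed $k$, $\int O^{\otimes k}\,\rd O$ is the orthogonal projection on the span of the tensors $\delta_\sigma$, where $\sigma$ runs over the pairings of $\{1,\ldots,k\}$ and $\delta_\sigma$ is the corresponding product of Kronecker symbols. Their Gram matrix is $p^{k/2}\{I+O(1/p)\}$.
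\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:decay}
Assume \eqref{eq:H} and that $\lambda_1+\lambda_2+\lambda_3$ is bounded. Then $\lambda_4\le Cn\eps^2/p+o(1)$ and $n^2\sum_{k\ge5}k^2\beta_k^2\to0$.
\end{lemma}

\begin{proof}
We use cumulants for the low orders and a Laplace transform for the high ones.

\step{Cumulants.}
Let $\E_s$ denote expectation for the probability proportional to $e^{sV}\nu$, $0\le s\le1$. Let $\mathcal C_j(s)$ be the $j$th cumulant tensor of $\xi:=\sqrt p\,x$. Define symmetric tensors $\mathcal A_j(\xi)$ by
\[
\frac{e^{z^\top\xi}}{\E_se^{z^\top\xi}}=\sum_{j\ge0}\frac{\langle\mathcal A_j(\xi),z^{\otimes j}\rangle}{j!}.
\]
For $j\ge1$, $\E_s\mathcal A_j=0$ and $\mathcal C_j'(s)=\Cov_s(V,\mathcal A_j)$. For a symmetric tensor $S$ with slices $S_a$, we have $\partial_{\xi_a}\langle S,\mathcal A_j\rangle=j\langle S_a,\mathcal A_{j-1}\rangle$. Iterating the Poincar\'e inequality gives $\E_s\langle S,\mathcal A_j\rangle^2\le2^j(j!)^2\|S\|^2$. Also, $\Var_sV\le C\eps^2p$ by \eqref{eq:lip}, and $\tl\mathcal C_j(0)=0$ by rotation invariance. Hence $y_j:=p^{-j/4}\|\tl\mathcal C_j(1)\|$ satisfies
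\begin{align}\label{eq:yj}
y_j^2\le(Cj)^{2j}\eps^2p^{1-j/2}\le(Cj)^{2j}p^{2-j/2}/n .
\end{align}
Put $m_k:=p^{-k/4}\|\tl\E_f\xi^{\otimes k}\|$. The multiples of $|z|^2$ form an ideal, so the moment--cumulant formula gives
\begin{align}\label{eq:mk}
|m_k-y_k|\le\sum_{\mathcal P}\prod_{I\in\mathcal P}y_{|I|},
\end{align}
where $\mathcal P$ runs over the partitions of $\{1,\ldots,k\}$ with at least two blocks. By \eqref{eq:dk} and \eqref{eq:tk}, $\beta_k\le(2k)^{k/2}m_k^2$, and $\beta_k=(1+o(1))m_k^2/\sqrt{k!}$ for fixed $k$. The assumption and \eqref{eq:mk} give successively $y_1,y_2,y_3=O(n^{-1/2})$. Then $m_4\le y_4+O(1/n)$, and \eqref{eq:yj} gives the bound on $\lambda_4$.

\step{The case $n>p^2$.}
By Lemma \ref{lem:curv} and \eqref{eq:lip},
\begin{align}\label{eq:fL2}
\int f^2\,\rd\nu\le\exp(4\pi^2\eps^2p).
\end{align}
Here $\eps^2p\le p^2/n\le1$, so $\sum_{k\ge1}a_k^2\le Cp^2/n$. By \eqref{eq:dk}, $n^2\sum_{k\ge5}k^2\beta_k^2\le Cp^4/d_5\to0$.

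\step{The case $n\le p^2$: low orders.}
The bounds above give $y_j^2\le(Mj)^{2j}n^{-j/4}$ for all $j\ge1$. There are at most $k^k$ partitions of $k$ points, so $\beta_k\le(Mk^5n^{-1/4})^k$. Therefore the orders $5\le k\le(\log n)^2$ contribute $o(n^{-2})$ to $\sum_kk^2\beta_k^2$.

\step{The case $n\le p^2$: high orders.}
For $0<r\le1/4$, consider the density
\[
G(y):=\frac1{Z(rp)}\int f(x)e^{rp\,x^\top y}\,\rd\nu(x),\qquad y\in\Sp .
\]
For $|z|\le p/4$, let $\E_z$ denote expectation for the probability proportional to $e^{V+z^\top x}\nu$, and put $\mu_z:=\E_zx$. Lemma \ref{lem:curv} applies to it, and its first identity can be written as
\[
(p-1+\mu_z^\top z)\,\mu_z=\E_z\nabla V+z-\Cov_z(x)\,z .
\]
The Jacobian of $z\mapsto\E_z\nabla V$ is $\Cov_z(\nabla V,x)$, of operator norm at most $C\eps$. Also $|\E_f\nabla V|\le\sqrt p\,a_1$. Take $z=rpy$, so that $|\Cov_z(x)z|\le2r$. The spherical gradient of $\log G$ at $y$ is $rp$ times the projection of $\mu_z$ on $y^\perp$. Projecting the last display on $y^\perp$ therefore gives, for $p\ge1/c_0$,
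\[
\Lip(\log G)\le Cr\big(\sqrt p\,a_1+c_0rp\big),\qquad\text{hence}\qquad \int G^2\,\rd\nu\le\exp\big(Cr^2\sqrt p\,\beta_1+Cc_0^2r^4p\big).
\]
By \eqref{eq:bessel}, $\varrho_i(rp)\ge r/4$ for $i\le p$, so $\int G^2\,\rd\nu\ge(r/4)^{2k}a_k^2$ for $k\le p$. Let $\eta:=2^{-21}$. For $1\le k\le\eta p$ we may take $r^2=64\sqrt{2k/p}$, and \eqref{eq:dk} yields
\[
\beta_k\le4^{-k}\exp\big(C\beta_1\sqrt k+Cc_0^2k\big)\le2^{-k},
\]
since $\beta_1\to0$ and $c_0$ is small. The orders $(\log n)^2<k\le\eta p$ thus contribute $o(n^{-2})$. Finally, by \eqref{eq:dk} and \eqref{eq:fL2},
\[
\sum_{k>\eta p}k^2\beta_k^2\le\Big(\int f^2\,\rd\nu\Big)^2\max_{k>\eta p}\frac{k^2}{d_k}\le e^{8\pi^2c_0^2p}\,p^2\,2^{-\eta p}.
\]
For small $c_0$ this is exponentially small in $p$, and hence $o(n^{-2})$.
\end{proof}

For a symmetric tensor $t$ of order $k\ge2$, let $\|t\|_*$ be the maximum of $\langle t,S\otimes S'\rangle$ over unit tensors $S$ and $S'$ of positive orders that add up to $k$. Put $\tilde t_k:=\sqrt n\,p^{-k/4}t_k$. Then
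\begin{align}\label{eq:ttilde}
\tilde t_1=v,\qquad \tilde t_2=\sqrt{(1+2/p)/2}\;B,\qquad k!\,\|\tilde t_k\|^4=(2+o(1))\lambda_k^2 .
\end{align}

\begin{lemma}\label{lem:flat}
Assume \eqref{eq:H} and that $\tau_n$ is bounded. Then $\|\tilde t_3\|_*+\|\tilde t_4\|_*\to0$ and $\|B\|_\op\le C\eps\sqrt{n/p}+o(1)$.
\end{lemma}

\begin{proof}
For a traceless symmetric $S$ of order $j\le3$, put $P_S:=\langle S,\xi^{\otimes j}\rangle$, with $\xi=\sqrt p\,x$, and
\[
\Gamma_S:=p^{-1}\nabla P_S^\top\nabla V=j\,p^{-1/2}\langle S,\nabla V\otimes\xi^{\otimes(j-1)}\rangle .
\]
Let $F_j$ and $F_j'$ be the suprema of $\E_fP_S^2$ and $\E_f\Gamma_S^2$ over $\|S\|=1$, with $F_0=1$ and $F_0'=0$. Green's formula gives $|\E_fP_S|+|\E_f\Gamma_S|\le Ca_j\|S\|$ for $j\ge1$. In terms of the slices $S_a$, which are traceless, \eqref{eq:lip} gives
\[
|\nabla P_S|^2\le Cp\sum_aP_{S_a}^2,\qquad |\nabla\Gamma_S|^2\le Cp\sum_a\big(\eps^2P_{S_a}^2+\Gamma_{S_a}^2\big).
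\]
By the Poincar\'e inequality, $F_j\le C(a_j^2+F_{j-1})$ and $F_j'\le C(a_j^2+\eps^2F_{j-1}+F_{j-1}')$. With $\bar a_j:=\max_{1\le i\le j}a_i$, it follows that $F_j\le C(1+\bar a_j^2)$ and $F_j'\le C(\eps^2+\bar a_j^2)$.

Let $2\le k\le4$. In $\|t_k\|_*$ we may take $S$ and $S'$ traceless and symmetric, of orders $j$ and $k-j$. The product $u:=P_SP_{S'}$ is bounded in $L^2(\nu)$ by an absolute constant, by Lemma \ref{lem:group}(\textit{iii}). Its harmonic components thus satisfy $|\E_fu_i|\le Ca_i$, and the top one satisfies $\E_fu_k=p^{k/2}e_k^{-1}\langle t_k,S\otimes S'\rangle$. By Green's formula,
\[
\sum_{i=1}^k\frac{i(i+p-2)}{p}\,\E_fu_i=p^{-1}\E_f[\nabla u^\top\nabla V]=\E_f[P_S\Gamma_{S'}+P_{S'}\Gamma_S].
\]
The Cauchy--Schwarz inequality now gives $|\langle t_k,S\otimes S'\rangle|\le C(\eps+\bar a_{k-1}+\bar a_j\bar a_{k-j})$. Since $\bar a_j\le Mp^{j/4}/\sqrt n$,
\[
\|\tilde t_k\|_*\le C\eps\sqrt n\,p^{-k/4}+M\big(p^{-1/4}+n^{-1/2}\big).
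\]
The claims follow from $\eps\sqrt n\le c_0\sqrt p$ and \eqref{eq:ttilde}.
\end{proof}

\begin{lemma}\label{lem:cum}
Assume \eqref{eq:H} and that $\tau_n$ is bounded. Under the Haar measure, $n\bar K=n(K_1+\cdots+K_4)$ has mean zero, and its cumulant of order $l\ge2$ is $l!\,\gamma_{l,n}+o(1)$, where
\[
\gamma_{2,n}=\tau_n^2,\qquad \gamma_{l,n}=\frac{(\tr B^l)^2}{2l}+\frac{(v^\top B^{l-2}v)^2}{2}\quad(l\ge3).
\]
\end{lemma}

\begin{proof}
Fix $k_1,\ldots,k_l\in\{1,2,3,4\}$. By \eqref{eq:tk} and Lemma \ref{lem:group}(\textit{v}),
\begin{align}\label{eq:diagram}
\int\prod_{j=1}^lnK_{k_j}\,\rd O=\{1+O(1/p)\}\sum_\sigma\big\langle\tilde t_{k_1}\otimes\cdots\otimes\tilde t_{k_l},\delta_\sigma\big\rangle^2 .
\end{align}
Each pairing $\sigma$ defines a multigraph on $\{1,\ldots,l\}$ with degrees $k_j$. Its term vanishes if there is a loop, because the tensors are traceless. Otherwise, merge the vertices two at a time, contracting all the indices that they share. The Cauchy--Schwarz inequality bounds the full contraction by $\prod_j\|\tilde t_{k_j}\|=O(1)$. The contraction also factorizes over connected components. So, up to $o(1)$, the joint cumulant of the $nK_{k_j}$ is the sum in \eqref{eq:diagram} restricted to connected multigraphs.

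For $l=2$, summing over $k_1,k_2$ gives $\sum_kk!\|\tilde t_k\|^4=2\tau_n^2+o(1)$. Let $l\ge3$. If a connected multigraph has a vertex of degree at least three, then it has such a vertex with two distinct neighbors. Indeed, if the first has only one neighbor, that neighbor qualifies. Merging this vertex first with one of its neighbors produces a factor $\|\tilde t_3\|_*$ or $\|\tilde t_4\|_*$, which tends to zero by Lemma \ref{lem:flat}.

Only cycles and paths remain. There are $2^{l-1}(l-1)!$ pairings that form a cycle, each with contraction $\tr\tilde t_2^{\,l}$. There are $2^{l-3}l!$ choices of degrees and pairing that form a path, each with contraction $\tilde t_1^\top\tilde t_2^{\,l-2}\tilde t_1$. The result follows from \eqref{eq:ttilde}.
\end{proof}

\begin{theorem}[Theorem 1 in \citet{Hall84}]\label{thm:hall}
For each $n$, let $X_1,\ldots,X_n$ be independent with a common law, and let $H_n$ be a symmetric kernel with $\E[H_n(X_1,X_2)\mid X_1]=0$. Put $G_n(x,y):=\E[H_n(X_1,x)H_n(X_1,y)]$. If $\E H_n^2(X_1,X_2)\to1$ and $\E G_n^2(X_1,X_2)+n^{-1}\E H_n^4(X_1,X_2)\to0$, then $\sqrt2\,n^{-1}\sum_{i<j}H_n(X_i,X_j)\inlaw\mathcal N(0,1)$.
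\end{theorem}

The common law may depend on $n$, since each $X_i$ can be written as a function of a uniform variable. The last lemma does not assume \eqref{eq:H}, and it allows weights of either sign.

\begin{lemma}\label{lem:clt}
If $n\|K-1\|_{L^4(\rd O)}$ is bounded, then every regular statistic \eqref{eq:sob} satisfies $T_n-\sum_{k\ge1}w_k\lambda_k\inlaw\mathcal N(0,1)$ under $f$.
\end{lemma}

\begin{proof}
A rotation-invariant function $\Psi$ of $m\le4$ observations satisfies $\E_f\Psi=\sum_{J\subset\{1,\ldots,m\}}\E_0[\Psi\ell_J]$. Here $\ell_\emptyset=1$, $\ell_J=0$ if $|J|=1$, and $\E_0\ell_J^2=O(n^{-|J|})$ by \eqref{eq:ell}.

Let $u_{ij}:=u(X_i^\top X_j)$ be a kernel with $\E_0u_{12}=0$ and $\E_0u_{12}^4=O(1)$, and put $\|u\|^2:=\E_0u_{12}^2$. Under uniformity, $u_{12}$ and $u_{13}$ are independent and have zero mean given $X_1$. Expanding $u$ in the $h_k$ and using $d_k\ge p$ gives
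\[
\E_0\big(\E_0[u_{12}u_{13}\mid X_2,X_3]\big)^2=\E_0[u_{12}u_{23}u_{34}u_{41}]\le\|u\|^4/p .
\]
Only $J=\{2,3\}$ and $J=\{1,2,3\}$ contribute to $\E_f[u_{12}u_{13}]$. Consequently,
\begin{align}\label{eq:umom}
\E_fu_{12}=O(\|u\|/n),\qquad \E_fu_{12}^2=\|u\|^2+O(1/n),\qquad \E_f[u_{12}u_{13}]=o(1/n).
\end{align}
The statistic $\sqrt2\,n^{-1}\sum_{i<j}u_{ij}$ therefore has second moment at most $M\|u\|^2+o(1)$ under $f$.

Now let $u$ be $\psi_n1_{\{|\psi_n|\le n^{1/10}\}}$, centered under uniformity. Regularity gives $\|\psi_n-u\|\to0$, so replacing $\psi_n$ by $u$ changes $T_n$ by $o(1)$ in mean square. By \eqref{eq:umom}, the linear term in the Hoeffding decomposition under $f$ is negligible, and the degenerate kernel $H_n$ has $\E_fH_n^2\to1$. Clearly $\E_fH_n^4=O(n^{2/5})$. The integral operator of $H_n$ on $L^2(f\nu)$ is a compression of that of $u$, so its Schatten $4$-norm is no larger. Hence
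\[
\E_fG_n^2\le\E_f[u_{12}u_{23}u_{34}u_{41}]\le\|u\|^4/p+O(n^{2/5-1})\to0 .
\]
Theorem \ref{thm:hall} gives $T_n-\E_fT_n\inlaw\mathcal N(0,1)$. Finally, $\E_fT_n=(1-1/n)\sum_kw_k\lambda_k$, and $\sum_k\lambda_k^2$ is bounded by \eqref{eq:K2}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Adamczak and Wolff(2015)]{AW15} Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields}, 162:531--586.

\bibitem[Atkinson and Han(2012)]{AH12} Atkinson, K. and Han, W. (2012). \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.

\bibitem[Bakry et~al.(2014)]{BGL14} Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Banerjee and Ma(2022)]{BM22} Banerjee, D. and Ma, Z. (2022). Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. \emph{Ann. Statist.}, 50:1910--1932.

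\bibitem[Beran(1968)]{Beran68} Beran, R. J. (1968). Testing for uniformity on a compact homogeneous space. \emph{J. Appl. Probab.}, 5:177--195.

\bibitem[Bobkov and G\"otze(1999)]{BG99} Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163:1--28.

\bibitem[Bubeck and Ganguly(2018)]{BG18} Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}, 2018(2):588--606.

\bibitem[Butucea and Ingster(2013)]{BI13} Butucea, C. and Ingster, Yu. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli}, 19:2652--2688.

\bibitem[Cai and Ma(2013)]{CM13} Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli}, 19:2359--2388.

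\bibitem[Collins and \'Sniady(2006)]{CS06} Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 264:773--795.

\bibitem[Cutting et~al.(2017)]{CPV17} Cutting, C., Paindaveine, D., and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. \emph{Ann. Statist.}, 45:1024--1058.

\bibitem[Cutting et~al.(2022)]{CPV22} Cutting, C., Paindaveine, D., and Verdebout, T. (2022). Testing uniformity on high-dimensional spheres: the non-null behaviour of the Bingham test. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 58:567--602.

\bibitem[Diakonikolas et~al.(2017)]{DKS17} Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proc. 58th FOCS}. arXiv:1611.03473.

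\bibitem[Ebner et~al.(2025)]{EGV25} Ebner, B., Garc\'ia-Portugu\'es, E., and Verdebout, T. (2025). High-dimensional Sobolev tests on hyperspheres. arXiv:2501.10898.

\bibitem[Gin\'e(1975)]{Gine75} Gin\'e, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. \emph{Ann. Statist.}, 3:1243--1266.

\bibitem[Gowers(2008)]{Gowers08} Gowers, W. T. (2008). Quasirandom groups. \emph{Combin. Probab. Comput.}, 17:363--387.

\bibitem[Hall(1984)]{Hall84} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}, 14:1--16.

\bibitem[Hansen et~al.(2026)]{HPT26} Hansen, P. R., Ploberger, W., and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

\bibitem[Hsieh et~al.(2026)]{HKK26} Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S., and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

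\bibitem[Ingster and Suslina(2003)]{IS03} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Janson(1995)]{Janson95} Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.}, 4:369--405.

\bibitem[Jiang and Pham(2025)]{JP25} Jiang, T. and Pham, T. (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

\bibitem[Kunisky et~al.(2024)]{KMW24} Kunisky, D., Moore, C., and Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.

\bibitem[Kunisky et~al.(2019)]{KWB19} Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[Ledoux and Talagrand(1991)]{LT91} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

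\bibitem[Meckes(2019)]{Meckes19} Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

\bibitem[Nualart and Peccati(2005)]{NP05} Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.}, 33:177--193.

\bibitem[Onatski et~al.(2013)]{OMH13} Onatski, A., Moreira, M. J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.}, 41:1204--1231.

\bibitem[Onatski et~al.(2014)]{OMH14} Onatski, A., Moreira, M. J., and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. \emph{Ann. Statist.}, 42:225--254.

\end{thebibliography}

\end{document}
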